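\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The depth of a typical key in an optimal binary search tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $l_i$ be the level of a letter of probability $p_i$ in an optimal
binary search tree with at most $N$ keys, and let $P_m^+$ be the
probability that $l_i>-\log p_i+m$. For Huffman trees this probability
is known to decay exponentially in $m$, uniformly in $N$. We show that
the same holds for search trees whose probability lies entirely on the
leaves, but not for general search trees. As $N\to\infty$ with
$1\le m=o(\log N)$, the worst case is
\[
\sup P_m^+=\exp\left[-(2+o(1))\,\frac{m}{\log((\log N)/m)}+o(1)\right],
\]
where $\log$ is binary. In particular, the supremum tends to $1$ for
every fixed $m$, and to $e^{-2x}$ for $m=x\log\log N$ with $x>0$ fixed.
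\end{abstract}

\section*{Introduction}

A Maxwell demon pays for its knowledge when it erases its record, at a
price of $k_BT\ln2$ per bit \cite{Landauer,Bennett}. An economical
demon therefore uses a code of least average length. One would like to
read the length $l_i$ of its record of a state of probability $p_i$ as
the self-information $-\log p_i$. For a single Huffman codeword this
reading can be far off: the length can be about $1.44$ times the
self-information \cite{Katona}. Schack \cite{Schack} showed that it is
nevertheless correct for a typical state. Whatever the number of
states, the probability $P_m^+$ that $l_i>-\log p_i+m$ is less than
$2^{-c(m-2)+2}$, with $c\approx2.27$. His proof uses the sibling
property \cite{Gallager}, which is special to Huffman trees. Is the
conclusion special to them as well?

Two changes of the rules suggest themselves. First, a record whose end
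is known need not be prefix-free. The optimal code then has
$l_i\le-\log p_i$ for every state \cite{Wyner}. Second, a demon that
locates the state by comparisons produces records that respect the
order of the states. This leads to alphabetic prefix codes
\cite{GilbertMoore,HuTucker}. With both changes together, the optimal
code is an optimal binary search tree \cite{Knuth}. The known facts
about such trees resemble those about Huffman trees. Hirschberg,
Larmore, and Molodowitch \cite{HLM}, in the closest work on individual
levels that we know, proved that a subtree on level $l$ has probability
at most $2/F_{l+3}$, where $F_l$ is the $l$-th Fibonacci number. This
gives the factor $1.44$ again. Mehlhorn's bisection tree
\cite{Mehlhorn}, which need not be optimal, has $l_i\le-\log p_i$ for
all keys and $l_i\le-\log p_i+2$ for all leaves, so the optimal tree
has average length at most the entropy plus two. Combined with the
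Kraft-type inequality for trees with $N$ keys \cite{DePrisco} and with
Markov's inequality, this gives $P_m^+=O((\log\log N)/m)$. Bisection
can miss the optimal average length by an unbounded amount
\cite{Allen}, and the scale $\log\log N$ also occurs in the rebalancing
of search trees \cite{Evans}. These results leave open whether a
typical key of the optimal tree can be too deep.

In this paper we show that it can, and we find by how much. Alphabetic
prefix codes still obey an exponential bound (Theorem~1), so each of
the two changes is harmless by itself. For search trees, Theorems~2
and~3 give matching upper and lower bounds, which yield the formula in
the abstract for $1\le m=o(\log N)$. Thus the median of $l_i+\log p_i$
can be as large as $(\frac12+o(1))\ln\ln N$, and no larger. It also
follows that the optimal tree can lose to the bisection tree by any
fixed number of comparisons on all but a vanishing fraction of the
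searches. The cause is a set of improbable keys that hold the tree in a
slightly unbalanced shape. Correcting the imbalance would cost these
keys more than it would save all the others.

\section*{Result}

We consider a source with $2N+1$ ordered letters, which are alternately
{\it gaps\/} and {\it keys}, the first and last being gaps. Letter $i$
has probability $p_i\ge0$. A {\it search tree\/} is a binary tree, each
internal node having two children, whose nodes are labeled by the
letters in the order left subtree, node, right subtree. The keys label
the internal nodes and the gaps label the leaves. The codeword of a
letter describes the path from the root to its node, and its length
$l_i$ is the {\it level\/} of that node. A tree is {\it optimal\/} if
it minimizes $\sum p_il_i$. Every subtree of positive probability in an
optimal tree is optimal for the conditional distribution. If all keys
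have probability zero, an optimal tree is an optimal alphabetic prefix
code. We write $\log$ for the binary and $\ln$ for the natural
logarithm, and $x^\pm=\max(\pm x,0)$.

To a binary word $\beta$ of length $l$ belong the open dyadic interval
$(0.\beta,\,0.\beta+2^{-l})$ and its midpoint $0.\beta1$. We assign the
level $l$ to both. The following facts are immediate.
\begin{itemize}
\item[(a)] A half-open interval of length $\lambda$ in $(0,1)$ contains
a point of level less than $-\log\lambda$.
\item[(b)] An open interval of length $\lambda$ in $(0,1)$ contains a
dyadic interval of level less than $2-\log\lambda$.
\item[(c)] Two points of level at most $l$ differ by a multiple of
$2^{-l-1}$.
\end{itemize}
A {\it placement\/} assigns dyadic points to the keys and dyadic
intervals to the gaps, all disjoint and in the order of the letters.
Every search tree defines a placement with the same levels.

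{\parindent=0pc \parskip=5pt

{\it Definition\/}: The {\it excess\/} of letter $i$ is $l_i+\log p_i$,
and $P_m^+$ is the total probability of the letters with excess greater
than $m$. We write $\Pi(N,m)$ for the supremum of $P_m^+$ over all
sources with at most $N$ keys and all their optimal trees, and we put
\[
n=\log N,\qquad L=\log(n/m).
\]

{\it Lemma 1\/}: If a placement with levels $l_i$ lies in a dyadic
interval of level $d$, there is a search tree in which each letter $i$
has level at most $l_i-d$.

{\it Proof\/}: We use induction on the number of keys, the case of no
keys being trivial. We may assume that the interval is the smallest
dyadic interval containing the placement. Its midpoint lies in no gap,
since such a gap would fill the interval. If no key is at the midpoint,
then by minimality two consecutive letters lie on opposite sides of it.
One of them is a key. Move this key to the midpoint, which lowers its
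level. Now take the key at the midpoint as the root, and apply the
induction hypothesis to the two halves. $\Box$

For a node $v$, let $p_v$ be the probability of its own letter, $w_v$
the total probability of its subtree, and $z_v=l_v+\log w_v$. Then $z$
vanishes at the root, increases by at most $1$ along each link, and is
at least the excess of the letter at $v$. Terms of weight zero are
omitted from all sums.

{\it Lemma 2\/}: In an optimal tree, let $S$ be a set of internal
nodes, all on levels less than $M$, that contains the root and is
closed under taking parents. Let $\partial S$ be the set of nodes
outside $S$ whose parent is in $S$, and let $p(S)=\sum_{v\in S}p_v$.
Then, for $0<\sigma\le1/32$,
\[
\sum_{u\in\partial S}w_uz_u^+\le\log e+
\frac{2+8\sigma^2M+p(S)\log(1/\sigma)}{1-16\sigma}\;.
\]

{\it Proof\/}: For $v\in S$ let $w_v'=w_v-p_v$, and let $\theta_v$ be
the fraction of $w'_v$ in the left subtree ($\theta_v=\frac12$ if
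$w_v'=0$). Let $K(\theta,\theta')$ be the relative entropy, in bits, of
$(\theta,1-\theta)$ with respect to $(\theta',1-\theta')$. We first
bound $D=\sum_{v\in S}w_v'K(\theta_v,\frac12)$.

Regard the subtrees at $\partial S$ as gaps, and construct a placement
from the top down. Give the root the interval $(0,1)$. If $v\in S$ has
received the interval $I_v$, put its key at a relative position
$\theta_v'$ in $I_v$, and give the two remaining pieces to its
children. We take $\theta_v'\in(\theta_v,\theta_v+\sigma]$ if
$\theta_v\le\frac12$, and $\theta_v'\in[\theta_v-\sigma,\theta_v)$
otherwise. By (a), the point can be chosen to have level less than
$-\log(\sigma|I_v|)$. Place each $u\in\partial S$ inside $I_u$ by (b).
Optimality and Lemma~1 give
\begin{align*}
\sum_{v\in S}w_v'
&\le-\sum_{v\in S}p_v\log(\sigma|I_v|)
   +\sum_{u\in\partial S}w_u(2-\log|I_u|)\\
&\le\sum_{v\in S}w_v'\,[1-K(\theta_v,\tfrac12)+K(\theta_v,\theta_v')]
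   +p(S)\log(1/\sigma)+2 ,
\end{align*}
where we have written each $-\log|I_v|$ as a sum along the path to $v$.
Now $K(\theta,\theta')\le(\theta-\theta')^2\log e/[\theta'(1-\theta')]$.
If $\frac14\le\theta_v\le\frac34$, this bound is at most $8\sigma^2$.
Otherwise it is at most $2\sigma\log e<3\sigma$, while
$K(\theta_v,\frac12)>3/16$. In both cases
$K(\theta_v,\theta_v')\le8\sigma^2+16\sigma K(\theta_v,\frac12)$. Since
$\sum_{v\in S}w_v'\le M$, we obtain
\[
(1-16\sigma)D\le2+8\sigma^2M+p(S)\log(1/\sigma).
\]

Next follow the path of a random letter until it ends or leaves $S$,
and call the node reached $V$. Summing the increments of $z$,
\[
{\rm E}\,z_V=\sum_{v\in S}w_v'\,[K(\theta_v,\tfrac12)+\log(w_v'/w_v)]\le D .
\]
The nodes at which a path first has $z\le-y$ form a prefix-free set and
satisfy $w_v\le2^{-y}2^{-l_v}$. By the Kraft inequality,
$\Pr(z_V\le-y)\le2^{-y}$, so ${\rm E}\,z_V^-\le\log e$. The sum in the
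lemma is at most ${\rm E}\,z_V^+\le D+\log e$. $\Box$

The next two proofs apply this lemma repeatedly, restarting at stopping
times as in the proof of the John--Nirenberg inequality \cite{JN}. In
the first we do not try to optimize the rate.

{\it Theorem 1\/}: Every optimal alphabetic prefix code satisfies
$P_m^+\le2^{-\lfloor m/8\rfloor}$ for $m\ge0$.

{\it Proof\/}: Let $S$ consist of the internal nodes $v$ such that
$z<7$ at $v$ and at all its ancestors. Since $p(S)=0$, we may let
$\sigma\to0$ in Lemma~2. Thus the path of a random letter reaches
$z\ge7$ with probability at most $(2+\log e)/7<\frac12$. When it first
does so, $z<8$, and the argument can be restarted in the subtree
reached. A letter with excess greater than $m$ makes at least
$\lfloor m/8\rfloor$ such climbs. $\Box$

{\it Theorem 2\/}: If $N\to\infty$ and $1\le m=o(\log N)$, then
\[
\ln\Pi(N,m)\le-(2-o(1))\,m/L+o(1).
\]

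{\it Proof\/}: Note that $L\to\infty$. Put $A=\sqrt L$,
$M=\lceil Ln/m\rceil$, $\sigma=M^{-1/2}$, and
\[
\Lambda=\frac{\log(1/\sigma)}{1-16\sigma}=(\tfrac12+o(1))L,\qquad
s=\frac{e^{-(A+1)/\Lambda}}{\Lambda}=\frac{2+o(1)}{L}\;.
\]
Divide the path of a random letter into stages, the first starting at
the root. A stage starting at $v$ is {\it completed\/} at the first
node $u$ of the path with $z_u-z_v\ge A$ or $l_u=l_v+M$. Its {\it
gain\/} is then $Y=(z_u-z_v)^+\le A+1$, and the next stage starts at
$u$. The path may also end without completing the stage.

Condition on a stage starting at $v$, and let $\mathcal C$ be the event
that it is completed. Apply Lemma~2 to the subtree at $v$, with $S$ the
set of its internal nodes that precede completion. A path ending in $S$
does not complete the stage, so $p(S)\le1-\Pr(\mathcal C)$ and
\[
{\rm E}[Y;\mathcal C]\le22+\Lambda\,(1-\Pr(\mathcal C)).
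\]
(This is trivial if $v$ is a leaf.) Since
$e^{sY}\le1+sYe^{sY}\le1+Y/\Lambda$, it follows that
${\rm E}[e^{sY};\mathcal C]\le1+22/\Lambda$. Let $\Sigma_k$ be the
total gain of the first $k$ stages. Define
$Z_k=\exp(s\Sigma_k-22k/\Lambda)$ if $k$ stages are completed, and
$Z_k=0$ otherwise. Then $Z_k$ is a nonnegative supermartingale with
$Z_0=1$.

Consider a letter with excess greater than $m$ and probability at least
$N^{-2}$. The first node on its path with $z>m$ has level
$z-\log w\le m+1+2n\le3n$. Let $k$ be the number of stages completed up
to and including this node. Then $\Sigma_k\ge m-A$. Each completed
stage has gain at least $A$ or length $M$, so
$k\le\Sigma_k/A+3n/M\le\Sigma_k/A+3m/L$. For large $N$, therefore,
\[
\ln Z_k\ge\Bigl(s-\frac{22}{A\Lambda}\Bigr)(m-A)-\frac{66m}{L\Lambda}
=(2-o(1))\frac mL-o(1).
\]
The maximal inequality $\Pr(\sup_kZ_k\ge t)\le1/t$ gives the claimed
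bound for these letters. The letters of probability less than $N^{-2}$
have total probability at most $3/N$, which is negligible in comparison
because $m/L=o(\log N)$. $\Box$

We now construct sources that attain this bound. Fix $\kappa>0$,
$0<\gamma<\frac12$, and a power of two $B=2^b\ge1+1/\gamma$, so that
$B\ge4$. For a large integer $J$ put
\[
\epsilon=\kappa/J,\qquad \delta=\sqrt{(1-\gamma)^3\epsilon\ln J},\qquad
\delta_j=(-1)^j\delta,\qquad m_J=\tfrac12(1-\gamma)^4\kappa\log J .
\]

{\it Definition\/}: For $\zeta\in\{0,\frac17\}$, the source
$\mathcal S(J,\zeta)$ consists of nested runs of letters called {\it
blocks}. The whole source is the block of generation $0$. A block $v$
of generation $t<J$ and probability $W_v$ consists of $B$ blocks
$v1,\dots,vB$ of generation $t+1$, with
\[
W_{vj}=(1-\epsilon)(1+\delta_j)W_v/B ,
\]
separated by $B-1$ keys of probability $\epsilon W_v/(B-1)$ each. These
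keys are the {\it pins\/} of $v$. A block $v$ of generation $J$ is {\it
final}. It consists of three gaps and two keys, whose probabilities
are, in order,
\[
0,\quad \tfrac12(1-\zeta)W_v,\quad \zeta W_v,\quad
\tfrac12(1-\zeta)W_v,\quad 0 .
\]

This source has $3B^J$ gaps, and its final blocks have total
probability $(1-\epsilon)^J\to e^{-\kappa}$. If the pins of every block
are equally spaced, each generation adds about $\delta^2/(2\ln2)$ to
the excess. To remove this loss one has to position the pins with
relative accuracy $\delta$, which makes them about $\frac12\log J$
levels deeper. The parameters are chosen so that this does not quite
pay. The next lemma shows that no other arrangement removes a
substantial part of the excess at a profit.

{\it Lemma 3\/}: As $J\to\infty$, the letters of final blocks whose
excess is at most $m_J$ have total probability $o(1)$, uniformly over
all optimal trees for $\mathcal S(J,\zeta)$.

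{\it Proof\/}: Implied constants depend only on $\kappa$, $\gamma$, and
$B$. View an optimal tree as a placement. Give the whole source the
interval $(0,1)$, and let the pins of each non-final block $v$ cut its
interval $I_v$ into open intervals $I_{v1},\dots,I_{vB}$. Write
$|I_{vj}|=(1+\eta_{vj})|I_v|/B$, and let $\langle\cdot\rangle$ denote
the average over $j$. Then $\langle\eta_{vj}\rangle=0$ and
$-1<\eta_{vj}<B-1$. In this range the function
$\phi(\eta)=\eta-\ln(1+\eta)$ is at least $\eta^2/(2B)$. Define
$Q_v=\langle\phi(\eta_{vj})\rangle$ and
\[
G_v=-\langle(1+\delta_j)\ln(1+\eta_{vj})\rangle
   =\langle(1+\delta_j)\phi(\eta_{vj})-\delta_j\eta_{vj}\rangle ,
\]
so that
\begin{equation}\label{GQ}
|G_v-Q_v|\le\delta Q_v+\delta\langle|\eta_{vj}|\rangle
\le\delta Q_v+\delta\sqrt{2BQ_v}\;.
\end{equation}
Sums over $v$ will run over non-final blocks. Put
$\omega_v=(1-\epsilon)W_v$ and $Q=\sum_v\omega_vQ_v$. We have
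$\sum_v\omega_v\le J$ and $J\delta^2=O(\ln J)$. Our main task is to show
that $Q=O(1)$.

Let $v(i)$ be the smallest block containing letter $i$, and let
$r_i=l_i+\log|I_{v(i)}|$. Any function $f$ of blocks that vanishes on
the whole source satisfies
\begin{equation}\label{tel}
\sum_ip_if(v(i))=\sum_v\sum_jW_{vj}\,[f(vj)-f(v)] .
\end{equation}
With $f(v)=-\ln|I_v|$ this gives, for any placement,
\[
\ln2\sum_ip_il_i=\sum_v\omega_v(\ln B+G_v)+\ln2\sum_ip_ir_i .
\]
There is a placement with equally spaced pins in which all $G_v=0$ and
all $r_i\le b$. By Lemma~1, the optimal tree therefore satisfies
\begin{equation}\label{opt}
\sum_v\omega_vG_v+\ln2\sum_ip_ir_i^+-\ln2\sum_ip_ir_i^-\le b .
\end{equation}
Put $\rho=J^{-1/2+\gamma/4}$ and $R=\frac12(1-\gamma)\log J$. Call a
non-final block $v$ {\it rough\/} if $|\eta_{vj}|>\rho$ for some $j$.
Otherwise call it {\it locked\/} if at least two of its pins have
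$r_i\le R$, and {\it free\/} if at most one has. We estimate the terms
of (\ref{opt}) in turn.

(i) {\it The negative parts.} Gaps have $r_i\ge0$. Say that a key $i$
contained in a block $u$ is {\it exposed\/} in $u$ if
$l_i+\log|I_u|\le-1$. By (c), at most one key is exposed in any block,
and none is exposed in the whole source. Starting from the smallest
block that contains $i$ without exposing it, we find
\[
r_i^-\le1+\sum\log(|I_v|/|I_{vj}|),
\]
where the sum is over the blocks $vj$ in which $i$ is exposed. Here
$\ln(|I_v|/|I_{vj}|)\le\ln B+1+\phi(\eta_{vj})$, and
$\phi(\eta_{vj})\le1$ unless $v$ is rough. Every key in a block $u$ of
generation $t$ has probability at most
$W_u\min(\frac12,\epsilon+2^{t-J})$, because a block has at most half
the probability of its parent. Since
$\sum_{t=1}^J(\epsilon+2^{t-J})\le\kappa+2$, summation over the keys
gives
\begin{equation}\label{neg}
\ln2\sum_ip_ir_i^-\le O(1)+\frac{1+\delta}2\sum_{v\ \rm rough}\omega_vQ_v .
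\end{equation}

(ii) {\it Rough blocks.} Here $Q_v\ge\rho^2/(2B^2)$. Since
$\delta=o(\rho)$, Eq.~(\ref{GQ}) gives $G_v=(1+o(1))Q_v$. Hence
$G_v-\frac12(1+\delta)Q_v\ge\frac13Q_v$ for large $J$.

(iii) {\it Free blocks.} Here
$\phi(\eta_{vj})=(\frac12+o(1))\eta_{vj}^2$. From (\ref{GQ}) and the
inequality $2\delta|\eta|\le(1-\gamma)\eta^2+\delta^2/(1-\gamma)$ we
get, for large $J$,
\[
G_v\ge\frac\gamma2\,Q_v-\frac{\delta^2}{2(1-\gamma)}\;.
\]
At least $B-2$ pins of $v$ have $r_i>R$. Their contribution to
$\ln2\sum p_ir_i^+$ is at least
\[
(1-\gamma)\,\epsilon W_v\,R\ln2=W_v\,\frac{\delta^2}{2(1-\gamma)}\;.
\]
Thus a free block and its pins contribute at least
$\frac\gamma2\omega_vQ_v$ to the first two sums in (\ref{opt}).

(iv) {\it Locked blocks.} We show that these have very special interval
lengths and therefore carry only a small part of $Q$. Let $v$ be
locked. Take two of its pins with $r_i\le R$, and let $l$ be the larger
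of their levels. By (c), their distance is $a2^{-l-1}$ with an integer
$1\le a\le2^{l+1}|I_v|\le2^{R+1}$. This distance also equals
$k(1+\bar\eta)|I_v|/B$ with an integer $1\le k<B$ and
$|\bar\eta|\le\rho$. Hence $y_v=\ln|I_v|$ is within $2\rho$ of the set
\[
\{\ln(a/k)+h\ln2\;:\;a,k,h\in\mathbb Z,\ 1\le a\le2^{R+1},\ 1\le k<B\}.
\]
Let $U$ be the $4\rho$-neighborhood of this set. It has period $\ln2$
and density $\mu=O(\rho2^R)=O(J^{-\gamma/4})$.

We use a discrete form of the standard occupation-time estimate for
martingales. Let $F$ be the continuously differentiable, piecewise
quadratic function of period $\ln2$ with $F(0)=0$ and $F''=1_U-\mu$.
The positive part of $F''$ has integral at most $\mu\ln2$ over a
period, so $|F'|\le\mu$ and $|F|\le\mu$. Put
$\xi_{vj}=\ln(1+\eta_{vj})$. Since $B$ is a power of two, for every
non-final block we can write
\[
F(y_{vj})-F(y_v)=F(y_v+\xi_{vj})-F(y_v)=F'(y_v)\,\xi_{vj}+\Delta_{vj}.
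\]
As $\phi(\eta_{vj})=e^{\xi_{vj}}-1-\xi_{vj}$, we always have
\[
\Delta_{vj}\ge-\mu\min(\tfrac12\xi_{vj}^2,\,2|\xi_{vj}|)
\ge-O(\mu)\,\phi(\eta_{vj}).
\]
If $v$ is locked, then $|\xi_{vj}|\le2\rho$, so the segment from $y_v$
to $y_v+\xi_{vj}$ lies in $U$ and
$\Delta_{vj}=\frac12(1-\mu)\xi_{vj}^2\ge\frac12\phi(\eta_{vj})$.

Apply (\ref{tel}) to $f(v)=F(y_v)$. The left side is at most $\mu$. On
the right, the linear terms add up to $-\sum_v\omega_vF'(y_v)G_v$, and
$|G_v|=O(Q_v+\delta^2)$ by (\ref{GQ}). It follows that
\[
Q':=\sum_{v\ \rm locked}\omega_vQ_v=O\bigl(\mu\,(Q+\ln J)\bigr).
\]
By (\ref{GQ}), the Cauchy--Schwarz inequality, and $\mu\ln^2J\to0$,
\[
\sum_{v\ \rm locked}\omega_vG_v\ge\tfrac12Q'-O\bigl(\delta\sqrt{JQ'}\,\bigr)
\ge\tfrac12Q'-o(1+Q).
\]

(v) {\it Conclusion.} Inserting (i)--(iv) in (\ref{opt}) gives
$\frac\gamma2Q\le O(1)+o(Q)$. Hence $Q=O(1)$, and then
$\sum p_ir_i^-=O(1)$ by (\ref{neg}).

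Draw a letter $i$ at random, conditioned to lie in a final block. The
indices $j_1,\dots,j_J$ of the blocks containing it are independent,
each with distribution $(1+\delta_j)/B$. The letter lies in a given
non-final block $v$ with probability $O(\omega_v)$. If
$\eta_1,\dots,\eta_J$ are the values of $\eta_{vj}$ along its chain of
blocks, its excess is
\[
l_i+\log p_i=r_i+\sum_{t=1}^J\log(1+\delta_{j_t})
-\sum_{t=1}^J\log(1+\eta_t)+O(1).
\]
The first sum has mean at least $J\delta^2/(2\ln2)=m_J/(1-\gamma)$ and
variance $O(\ln J)$. The second sum is at most $\log e\sum_t\eta_t$.
Given the preceding block $v$, the mean of $\eta_t$ is
$\langle\delta_j\eta_{vj}\rangle=O(\delta\sqrt{Q_v})$. The absolute
values of these conditional means have expected sum
$O(\delta\sqrt{JQ})=O(\sqrt{\ln J})$. What remains of $\sum_t\eta_t$
after subtracting the conditional means is a martingale of variance
$O(Q)=O(1)$. Altogether,
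\[
{\rm E}\,\Bigl(\frac{m_J}{1-\gamma}-l_i-\log p_i\Bigr)^+=O(\sqrt{\ln J}\,).
\]
Since $m_J$ is of order $\ln J$, Markov's inequality proves the lemma.
$\Box$

To reach values of $m$ much larger than $\log\log N$, we insert these
sources into one another. The following lemma keeps the inserted copies
intact.

{\it Lemma 4\/}: Let $X$ be a run of consecutive letters that begins
and ends with a gap and has total probability $w$. Suppose that $X$ is
flanked by two keys, each of probability greater than $2w$. Then in
every optimal tree $X$ is the set of letters of a subtree.

{\it Proof\/}: We may assume that $X$ contains a key. Let $u$ be the
lowest common ancestor of the letters of $X$. It is a key of $X$, on
level $d$, say. If its subtree contains a letter outside $X$, it
contains a flanking key. The deeper flanking key $a$ (either one in
case of a tie) then has $l_a>d$.

Replace $X$ by a single gap. Move $a$ to the point of $u$, and give the
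new gap the interval of the gap of $X$ farthest from $a$. This is a
placement. Lemma~1 yields a tree in which $a$ has level at most $d$ and
no other letter outside $X$ is deeper than before. The new gap is a
child of a flanking key, so its level is at most $l_a+1$. By Lemma~1
again, $X$ has a search tree with levels at most $l_i-d$. Attach it in
place of the new gap. The average length has changed by at most
\[
w\,(l_a+1-d)-p_a(l_a-d)\le(2w-p_a)(l_a-d)<0 ,
\]
which contradicts optimality. $\Box$

{\it Theorem 3\/}: If $N\to\infty$ and $1\le m=o(\log N)$, then
\[
\ln\Pi(N,m)=-(2+o(1))\,\frac{m}{\log((\log N)/m)}+o(1).
\]
The lower bound is achieved by sources whose gaps all have probability
zero, and it holds for all of their optimal trees. In particular,
$\Pi(N,m)\to1$ for fixed $m$, and $\Pi(N,x\log\log N)\to e^{-2x}$ for
fixed $x>0$.

{\it Proof\/}: By Theorem~2, only the lower bound is needed. Passing to
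subsequences, we may assume that $m/L$ has a limit $x\in[0,\infty]$.

Suppose first that $x<\infty$. Choose $\kappa>2x/(1-\gamma)^4$ and
$J=\lfloor(n-2)/b\rfloor$. The source $\mathcal S(J,0)$ has fewer than
$N$ keys. Since $\log J\ge L-O(1)$, we have $m_J\ge m$ for large $N$.
Lemma~3 gives $P_m^+\ge e^{-\kappa}-o(1)$. By taking $\gamma$ small, we
can take $\kappa$ arbitrarily close to $2x$.

Now suppose that $x=\infty$. Choose $J=\lfloor n/m\rfloor$ and
$k=\lceil m/m_J\rceil$, so that $\log J\sim L$ and $k\sim m/m_J$. Let
$\mathcal S_1=\mathcal S(J,0)$. Obtain $\mathcal S_{h+1}$ from
$\mathcal S(J,\frac17)$ by replacing the central gap of each final
block with a copy of $\mathcal S_h$, scaled to the probability of that
gap. All gaps of $\mathcal S_k$ have probability zero. It has fewer
than $(3B^J)^k=2^{O(n/L)}$ keys, hence fewer than $N$ for large $N$.

Each copy of $\mathcal S_h$ in $\mathcal S_{h+1}$ is flanked by two
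keys of three times its probability. By Lemma~4, the copies are
subtrees of every optimal tree. These subtrees are optimal for
$\mathcal S_h$, and contracting them to leaves gives an optimal tree
for $\mathcal S(J,\frac17)$. The excess of a letter in a copy is the
sum of its excess within the copy and the excess of the corresponding
leaf. By Lemma~3, for large $J$ the central gaps with excess greater
than $m_J$ have total probability at least $e^{-\kappa}/8$, and so do
the keys of $\mathcal S_1$ with excess greater than $m_J$. By
induction, every optimal tree for $\mathcal S_k$ has
$P_{km_J}^+\ge(e^{-\kappa}/8)^k$. Therefore
\[
\ln P_m^+\ge-k(\kappa+\ln8)
=-(1+o(1))\,\frac{\kappa+\ln8}{(1-\gamma)^4\kappa}\cdot\frac{2m}{L}\;.
\]
Since $\kappa$ can be arbitrarily large and $\gamma$ arbitrarily small,
the theorem follows. $\Box$

}

\end{document}
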